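# Integrable Symmetries Do Not Generate the Local Automorphisms of Multi-Input Flat Diffieties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaminski and Ollivier attach to each integrable symmetry of a diffiety a one parameter pseudogroup of local automorphisms. We ask what these flows generate, for the real analytic, time independent trivial diffiety $\mathbb T^m$. For every $m\ge2$, we construct a morphism from the groupoid of germs of automorphisms onto a free abelian group of rank $2^{\aleph_0}$ that vanishes on all flows and all Jonquières transformations. This gives explicit algebraic automorphisms, connected to the identity, none of whose germs is a composition of flows. We also show that the integrable symmetries generate a proper subalgebra of the Lie algebra of symmetries. For $m\ge2$ and away from equilibria, this subalgebra nevertheless contains all polynomial symmetries.

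## Introduction

An infinitesimal symmetry of a diffiety is called *integrable* by Kaminski and Ollivier [KO] when its iterates have bounded order. It then has a flow, made of local automorphisms. Flat diffieties with at least two controls have many such fields, of arbitrarily high order, and [KO] shows that sums and brackets of them need not be integrable. It is natural to ask how much of the pseudogroup of local automorphisms their flows generate. Lie theory suggests that they give everything that can be deformed to the identity. We prove that this is true for one control and false for every greater number.

The structure of integrable fields has been studied by Chetverikov [Ch], and Lie group actions on infinite jets by Tryhuk, Chrastinová and Dlouhý [TCD]. To our knowledge, the generation problem has not been considered. The closest result is due to Ollivier [Ol], who answered a question of Ritt: the differential Cremona group in two variables is not generated by Jonquières transformations. His counterexample comes from Rouchon's flat system $\dot z=\dot p\dot q$, of which ours are deformations. Flows are harder to exclude, because they are stable under conjugation by every local automorphism, and no classification of them is at hand.

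In birational geometry, Lamy and Zimmermann [LZ], Blanc, Lamy and Zimmermann [BLZ], and Lin and Shinder [LS] disprove generation statements using homomorphisms that count Sarkisov links or exceptional divisors. We borrow this strategy, but need other objects to count: a germ of automorphism has no exceptional divisor, and flows are in general transcendental. We count distinguished edges in a family of Bruhat–Tits trees over a field of pseudodifferential operators.

Section 1 sets up the framework and defines the trees. Section 2 introduces the automorphisms $R_{r,b}$ and the distinguished edges, which we call walls. Section 3 shows that an automorphism crosses finitely many walls.

Section 4 contains the main result, th. 4.1. For $m\ge2$, the signed number of walls crossed is additive, vanishes on flows, and takes independent values on the $R_{r,b}$. For $m=2$, it lifts to a nonabelian free group.

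Section 5 treats the infinitesimal question. For $m\ge2$ and away from equilibria, integrable symmetries generate all polynomial symmetries (th. 5.1). They never generate all analytic ones (th. 5.2).

Throughout, functions are real analytic and do not depend on time, and changes of time are not allowed. Since all statements are local, they apply to any diffiety near a point where it is isomorphic to an open subset of $\mathbb T^m$.

## 1 Theoretical framework

### 1.1 Local automorphisms and flows

The trivial diffiety $\mathbb T^m$ has coordinates $\Upsilon=\{x_i^{(k)}\mid 1\le i\le m,\ k\in\mathbb N\}$ and Cartan field $\tau=\sum x_i^{(k+1)}\partial_{x_i^{(k)}}$. Each function depends on finitely many coordinates, and we write $\dot f=\tau f$.

A *local automorphism* $\Phi$ is an isomorphism between open subsets that commutes with $\tau$. Its *order* is the greatest order of its components $\Phi^*x_i$. We denote by $\mathfrak A_m$ the groupoid of germs of local automorphisms. A germ is *Jonquières* if each $\Phi^*x_i$ depends only on $x_i$ and on $x_1,\dots,x_{i-1}$ with their derivatives.

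A *symmetry* is a vector field $\delta$ commuting with $\tau$. It is determined by its components $\delta x_i$, which are arbitrary. It is *integrable* if the orders of the $\delta^kx_i$ have a finite maximum $e$, its *iterated order*. By [KO, §2.2–2.3], it then defines on a dense open set a one parameter pseudogroup $\mathfrak g(s)$, with $\mathfrak g(s)^*f=\sum_k s^k\delta^kf/k!$ for small $s$. A *flow* is a germ of some $\mathfrak g(s)$, where $\delta$ may be defined on any open set.

### 1.2 Function fields

We will need solutions of differential equations that may not be real, or may not be defined near a given point. We therefore work with abstract fields.

**Definition 1.1.** A *function field* is an extension $F$ of $\mathbb R(\Upsilon)$ with commuting derivations $\partial_\upsilon$, $\upsilon\in\Upsilon$, that extend the usual ones. Each element must be annihilated by all but finitely many of them. Embeddings must respect the derivations. If $F_1\subset F$ and $A\subset F$, then $F_1\langle A\rangle$ is the smallest function field containing $F_1$ and $A$.

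The meromorphic germs at a point of $\mathbb T^m$ form a function field.

For any function field $F$, let $\Omega$ be the $F$-vector space with basis the $d\upsilon$. Put $df=\sum\partial_\upsilon f\,d\upsilon$ and $C=\{f\mid df=0\}$. A *vector field* is a possibly infinite sum $\sum f_\upsilon\partial_\upsilon$, for example $\tau$.

The rule $\tau(f\,dg)=\dot f\,dg+f\,d\dot g$ makes $\Omega$ a free module with basis $dx_1,\dots,dx_m$ over the principal ideal domain $F[\tau]$ of differential operators. If $f\notin C$ has order $k$, then $\dot f$ is a polynomial of degree one in the $x_i^{(k+1)}$, with coefficients of order at most $k$.

Suppose that the differentials of a family of elements form an $F$-basis of $\Omega$. The dual vector fields then commute, since their brackets annihilate the family.

A *flat output* is a tuple $y\in F^m$ such that the $dy_i$ form an $F[\tau]$-basis of $\Omega$. By the previous remark, $F$ is then also a function field in the coordinates $y_i^{(k)}$. The objects $\Omega$, $d$, $\tau$ and the notion of extension do not change. The components of a germ of automorphism form a flat output.

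**Lemma 1.2.** *Let $F$ and $F'$ be extensions of a function field $F_1$.*

*i) They embed over $F_1$ in a common function field.*

*ii) If $a\in F\setminus F_1$, two $F_1$-embeddings of $F$ in some function field differ at $a$.*

*Proof.* The ring $F\otimes_{F_1}F'$ carries the derivations, and is reduced because the characteristic is zero. Let $\mathfrak p$ be a minimal prime and $f\in\mathfrak p$. There is $g\notin\mathfrak p$ with $fg=0$, so $g\,\partial_\upsilon f=-f\,\partial_\upsilon g\in\mathfrak p$. Hence $\mathfrak p$ is stable under the derivations, and its residue field gives i). For ii), take $F'=F$ and a minimal prime not containing $a\otimes1-1\otimes a$. ∎

### 1.3 The tree of a submodule of corank two

Let $\mathcal E=F((\tau^{-1}))$ be the skew field of formal pseudodifferential operators, with valuation ring $\mathcal E_0=F[[\tau^{-1}]]$. Let $W\subset\Omega$ be a submodule such that $\Omega/W$ is free of rank two. We embed $\Omega/W$ in the plane $\mathcal E\otimes_{F[\tau]}(\Omega/W)$.

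A *lattice* is a finitely generated $\mathcal E_0$-submodule spanning this plane. We write $(\theta_1,\dots,\theta_l)_0$ for the lattice generated by the $\theta_i$, and $[L]$ for the class of $L$ modulo powers of $\tau$. Two classes are adjacent if they have representatives $L\subset L'$ with $\dim_FL'/L=1$.

This graph is a tree $\mathcal T_W$ [Se, ch. II, §1.1, where the valued field need not be commutative]. Two vertices at distance $l$ can be written $[(\theta_1,\theta_2)_0]$ and $[(\tau^l\theta_1,\theta_2)_0]$. Consequently, an extension of function fields induces an isometric embedding of trees.

For a lattice $L$, put $H(L)=L\cap(\Omega/W)$. For a flat output $y$ and weights $\nu\in\mathbb Z^m$, put
$$v_W(y,\nu)=[(\tau^{\nu_1}dy_1,\dots,\tau^{\nu_m}dy_m)_0],\qquad v_W(y)=v_W(y,0).$$

## 2 A deformation of the Rouchon system

Until th. 4.1 and its corollaries have been proved, we assume $m\ge2$ and put $n=m-2$. Let $I_m$ be the set of pairs $(r,b)$, where $b>0$ is real and $r\ge1$ is an integer. When $m=2$, we take only $r=1$.

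### 2.1 The automorphisms $R_{r,b}$

For $(r,b)\in I_m$, consider the system in $p,q,z,w_1,\dots,w_n$
$$\dot z=(\dot p+bp)\,\dot q+a\,(pq-1),\qquad a=1+\sum_{j=1}^n s_j,\qquad s_j^2=1+\big(w_j^{(r)}\big)^2. \tag{2.1}$$
The functions $\zeta=z-(\dot p+bp)q$ and $\xi=z-p\dot q$ satisfy
$$\dot\zeta+a=(ap-b\dot p-\ddot p)\,q,\qquad \dot\xi+a=(aq+b\dot q-\ddot q)\,p. \tag{2.2}$$
So $(p,\zeta,w)$ and $(q,\xi,w)$ are two flat outputs wherever the two factors in parentheses do not vanish. Taking the $s_j$ positive, we obtain the local automorphism
$$R_{r,b}:(p,\zeta,w)\mapsto(q,\xi,w),\qquad q=\frac{\dot\zeta+a}{ap-b\dot p-\ddot p},\qquad \xi=\zeta+(\dot p+bp)q-p\dot q.$$
It is defined at the equilibrium $p=q=1$, $z=0$, $w=0$. After composition with constant translations on both sides, it therefore fixes the origin.

### 2.2 Walls

**Definition 2.1.** A *presentation of type $(r,b)$* in a function field $F$ is a tuple $(p,q,z,w,s)$ satisfying (2.1), such that the differentials of $z$ and of all the $p^{(k)},q^{(k)},w_j^{(k)}$ form an $F$-basis of $\Omega$.

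Given a presentation, let $W$ be the submodule generated by the $dw_j$. It contains $da$. By (2.2), the differentials of $(p,\zeta,w)$ generate $\Omega$, and so do those of $(q,\xi,w)$. Since $\Omega$ has rank $m$, both tuples are flat outputs, and $\Omega/W$ is free of rank two. Differentiating (2.1) modulo $W$ gives $dz\in(dp,dq)_0$, so $dp,dq$ is a basis of the plane. We put
$$L_{i,j}=(\tau^idp,\tau^jdq)_0 .$$

**Definition 2.2.** The vertex $[L_{0,0}]$ of $\mathcal T_W$ is the *special vertex* of the presentation. Its *edge* is the oriented edge $\gamma$ from $[L_{0,0}]$ to $[L_{0,1}]$. A *wall* is a tuple $(W,\gamma,r,b)$ that comes from some presentation.

Fix a presentation. Let $K$ be the field of all $f$ with $df\in W+F\,dp+F\,dq+F\,dz$. It is stable under the commuting derivations $\partial_p,\partial_q,\partial_z$ and $\partial_t:=\sum w_j^{(k+1)}\partial_{w_j^{(k)}}$, which we denote by subscripts. The elements $\dot p,\dot q$ are algebraically independent over $K$, because $\partial_{\dot p}$ and $\partial_{\dot q}$ vanish on $K$. For $f\in K$,
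$$\dot f=f_t+f_p\,\dot p+f_q\,\dot q+f_z\big((\dot p+bp)\dot q+a(pq-1)\big). \tag{2.3}$$
This polynomial in $\dot p,\dot q$ has degree at most one in each variable. It is free of $\dot q$ iff $f_q=f_z=0$, and free of $\dot p$ iff $f_p=f_z=0$.

**Lemma 2.3.** *i) The space $H(L_{0,0})$ is spanned by $dp,dq,dz$. We have $\dim H(L_{i,j})=i+j+3$ for $i,j\ge0$, and $\dim H(L_{i,i})\le1$ for $i<0$.*

*ii) The vertices $[L_{1,0}]$ and $[L_{0,1}]$ are not special for any presentation with submodule $W$.*

*iii) If $df_1,df_2$ is an $F[\tau]$-basis of $\Omega/W$, the same holds for every vertex $[(\tau^idf_1,\tau^jdf_2)_0]$.*

*Proof.* i) An element of $\Omega/W$ is uniquely written $c\,dz+A\,dp+B\,dq$, with $c\in F$ and $A,B\in F[\tau]$. For $i,j\ge0$, it lies in $L_{i,j}$ iff $\deg A\le i$ and $\deg B\le j$. Moreover, $H(L_{-1,-1})$ is the kernel of the surjection $H(L_{0,0})\to L_{0,0}/L_{-1,-1}\simeq F^2$.

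ii) We have $\dim H(L_{1,0})=\dim H(L_{0,1})=4$. By i), no representative of a special vertex has this dimension.

iii) Suppose that $(\tau^idf_1,\tau^jdf_2)_0$ is the lattice $L_{0,0}$ of a presentation. Its space $H$ has as a basis the $df_1^{(k)}$ for $0\le k\le i$ and the $df_2^{(k)}$ for $0\le k\le j$. It has dimension three, so we may assume $i\ge1$. Then $f_1$ and $\dot f_1$ belong to the field $K$ of that presentation. By (2.3), $df_1\in W$, a contradiction. ∎

The next result shows that a special vertex remembers $a$, $b$ and a direction.

**Proposition 2.4.** *Two presentations with the same submodule $W$ and the same special vertex have the same $a$, the same $b$ and the same edge.*

*Proof.* Write $P,Q,Z,a',b'$ for the data of the second presentation. By lem. 2.3 i), the two lattices $L_{0,0}$ are equal, so $P,Q,Z\in K$. We have
$$\dot Z=(\dot P+b'P)\,\dot Q+a'(PQ-1). \tag{2.4}$$
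By (2.3), neither factor of $(\dot P+b'P)\dot Q$ lies in $K$, and the product has degree at most one in $\dot p$ and in $\dot q$. So one factor is free of $\dot q$ and the other is free of $\dot p$.

Equation (2.4) is preserved by the substitution
$$(P,Q,Z,b')\mapsto(Q,P,Z-b'PQ,-b').$$
Allowing $b'$ to be negative for the moment, we may thus assume $P_q=P_z=Q_p=Q_z=0$. Put $\alpha=P_p$ and $\beta=Q_q$, which are nonzero. The coefficients of $\dot p\dot q$, $\dot p$, $\dot q$ and $1$ in (2.4) give
$$\begin{aligned}
Z_z&=\alpha\beta,\\
Z_p&=\alpha\,Q_t,\\
Z_q+bp\,Z_z&=(P_t+b'P)\,\beta,\\
Z_t+a(pq-1)Z_z&=(P_t+b'P)\,Q_t+a'(PQ-1).
\end{aligned}$$
The first equation gives $Z_{zz}=0$. Applying $\partial_z$ to the other three shows that $\alpha\beta$ is annihilated by $\partial_p$, $\partial_q$ and $\partial_t$. Hence $\alpha_p=\beta_q=0$, so that $\dot\alpha=\alpha_t$ and $\dot\beta=\beta_t$. It also follows that $\dot\alpha\beta+\alpha\dot\beta=0$.

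Computing $Z_{pq}$ from the second and third equations, we get
$$Z_{pq}=\alpha\dot\beta=\dot\alpha\beta+(b'-b)\alpha\beta .$$
Therefore $2\dot\alpha=(b-b')\alpha$, and $(2\tau-b+b')\,d\alpha=0$. As $\Omega$ is free, $d\alpha=0$. So $\dot\alpha=\dot\beta=0$ and $b=b'$.

Both types have a positive parameter, so the substitution was not used. Thus $dP\equiv\alpha\,dp$ and $dQ\equiv\beta\,dq$ modulo $W$, and the edges agree. Finally $Z_{pq}=0$, and applying $\partial_p\partial_q$ to the fourth equation gives $a\alpha\beta=a'\alpha\beta$. ∎

## 3 Counting walls

For a wall $\omega=(W,\gamma,r,b)$, removing $\gamma$ cuts $\mathcal T_W$ into two components. Put $h_\omega(y,\nu)=1$ if $v_W(y,\nu)$ lies in the component to which $\gamma$ points, and $h_\omega(y,\nu)=0$ otherwise. We omit $\nu$ when it is zero. The wall *separates* $(x,\nu)$ from $(y,\nu')$ if the two values differ.

### 3.1 A finiteness result

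When $m=2$, there is only one tree. When $m\ge3$, there are infinitely many, and the square roots in (2.1) serve to rule out all but finitely many of them. We need two lemmas.

**Lemma 3.1.** *If the wall of a presentation separates $(x,\nu)$ from $(y,\nu')$, then all the $s_j$ belong to $F_1=\mathbb R(\Upsilon)\langle y,w\rangle$.*

*Proof.* The submodule $W$ is defined over $F_1$. The corresponding quotient over $F_1$ is finitely generated and torsion free, hence free of rank two. Its tree contains $v_W(x,\nu)$ and $v_W(y,\nu')$, and so the geodesic between them. The special vertex is therefore defined over $F_1$.

Any two $F_1$-embeddings of $F$ in a function field carry our presentation to two presentations with the same submodule and the same special vertex. By prop. 2.4, they agree at $a$. By lem. 1.2 ii), $a\in F_1$.

Now $da=\sum_j(w_j^{(r)}/s_j)\,dw_j^{(r)}$. The forms $da$ and $dw_j^{(r)}$ are defined over $F_1$, and the latter are independent. So the nonzero coefficients $w_j^{(r)}/s_j$ lie in $F_1$. ∎

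Let $F_k$ now denote the field of elements of $F$ of order at most $k$, and put
$$G_k=F_k\big(x_i^{(l)}\mid 1\le i\le m,\ l>k\big).$$
This is a function field, purely transcendental over $F_k$. If $\ell$ is a polynomial of degree one over $F_k$ in these variables, then $1+\ell^2$ is squarefree, and so is not a square in $G_k$. For two such polynomials,
$$\frac{1+\ell'^2}{1+\ell^2}\ \text{ is a square in }G_k\quad\Longrightarrow\quad \ell'=\pm\ell. \tag{3.1}$$
Indeed, unique factorization gives $1+\ell'^2=\lambda(1+\ell^2)$ with $\lambda\in F_k$. Comparing quadratic parts gives $\ell'=\mu\ell+\kappa$ with $\mu^2=\lambda$. The other coefficients give $\kappa=0$ and $\lambda=1$.

**Lemma 3.2.** *Let $g$ be a finite family in $F$, of order at most $N$, and let $n,r\ge1$. Consider the tuples $w\in(F\setminus C)^n$ such that each $1+(w_j^{(r)})^2$ is a square in $C(\Upsilon)\langle g,w\rangle$. Modulo $C^n$, there are finitely many such tuples, and there is none if $r>N$.*

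*Proof.* Up to a permutation, $w_1$ has the greatest order among the $w_j$. Put $k=\operatorname{ord}w_1+r-1$. Then $\ell=w_1^{(r)}$ has degree one over $F_k$, and $C(\Upsilon)\langle g,w\rangle\subset G_k\langle g\rangle$. So $1+\ell^2$ is a square in $G_k\langle g\rangle$ but not in $G_k$. This forces $k<N$, and in particular $r\le N$.

Fix one of the finitely many values of $k$. The extension $G_k\langle g\rangle/G_k$ is a finitely generated differential extension for the finitely many $\partial_\upsilon$ of order at most $N$. In characteristic zero, every differential subextension of a finitely generated differential extension is finitely generated [Ko, ch. II, §11, prop. 14]. The algebraic closure of $G_k$ in $G_k\langle g\rangle$ is thus finite over $G_k$, and contains finitely many quadratic extensions.

By (3.1), there are finitely many possibilities for $\ell$. Since $\tau$ is injective on $\Omega$, there are finitely many for $w_1$ modulo $C$. For each of them, adjoin $w_1$ to $g$ and conclude by induction on $n$. ∎

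**Proposition 3.3.** *Let $y$ be a flat output in a function field.*

*i) Only finitely many walls separate $(x,\nu)$ from $(y,\nu')$.*

*ii) If $m\ge3$, they all satisfy $r\le\operatorname{ord}y$.*

*iii) No wall separates $(x,\nu)$ from $(x,\nu')$.*

*Proof.* If $m\ge3$, lem. 3.1 and 3.2 give ii), and leave finitely many pairs $(W,r)$. If $m=2$, the only pair is $(0,1)$. For each pair, the edge lies on a finite geodesic, and determines $b$ by prop. 2.4. This proves i).

For $m\ge3$, iii) follows from ii). For $m=2$, the two vertices are joined by a path of vertices $v_0(x,\mu)$, none of which is special by lem. 2.3 iii). ∎

### 3.2 The invariant

Under an extension of function fields, distinct walls remain distinct walls, with the same values of $h_\omega$. New walls may appear. We say that $F$ is *complete* for $(x,y)$ if no extension has more walls separating $x$ from $y$.

Every $F$ has a complete extension. Otherwise, there would be a chain of extensions with strictly increasing numbers of separating walls, and its union would contradict prop. 3.3 i).

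**Definition 3.4.** Let $\mathbb Z^{(I_m)}$ be the free abelian group on symbols $[r,b]$, for $(r,b)\in I_m$. In a field complete for $(x,y)$, put
$$\chi(x,y)=\sum_{\omega=(W,\gamma,r,b)}\big(h_\omega(y)-h_\omega(x)\big)\,[r,b].$$
For $\Phi\in\mathfrak A_m$, put $\chi(\Phi)=\chi(x,\Phi^*x)$.

By lem. 1.2 i), two complete fields embed in a third one over $\mathbb R(\Upsilon)\langle y\rangle$, and neither gains a separating wall. So $\chi(x,y)$ depends only on the function field $\mathbb R(\Upsilon)\langle y\rangle$ together with its elements $y_i$.

## 4 What the flows generate

**Theorem 4.1.** *Let $m\ge2$. The map $\chi:\mathfrak A_m\to\mathbb Z^{(I_m)}$ has the following properties.*

*i) We have $\chi(\Psi\circ\Phi)=\chi(\Psi)+\chi(\Phi)$. All germs of a local automorphism with connected domain have the same image.*

*ii) It vanishes on flows, on permutations of the $x_i$, and on Jonquières germs.*

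*iii) Every germ of $R_{r,b}$ has image $[r,b]$. In particular, $\chi$ maps the group of germs fixing the origin onto $\mathbb Z^{(I_m)}$.*

*iv) If $m\ge3$, then $\chi(\Phi)$ involves only symbols $[r,b]$ with $r\le\operatorname{ord}\Phi$.*

*v) If $m=2$, then $\chi$ lifts to the nonabelian free group on the symbols $[1,b]$, and i)–iii) hold for the lift.*

*Proof.* i) Put $y=\Phi^*x$ and $y'=\Phi^*\Psi^*x$. Take an extension that is complete for $(x,y)$, $(y,y')$ and $(x,y')$. Walls do not depend on the choice of flat coordinates, so
$$\chi(x,y')=\chi(x,y)+\chi(y,y').$$
Moreover, $\Phi^*$ identifies $\chi(y,y')$ with $\chi(\Psi)$.

On a connected domain, the algebraic relations between the coordinates and the partial derivatives of $y$ are the same at all points. So $\mathbb R(\Upsilon)\langle y\rangle$ does not depend on the point, and neither does $\chi$.

ii) Near any point of its domain, a one parameter pseudogroup $\mathfrak g(s)$ is defined on a fixed connected open set $U$ for small $s$. Let $c(s)$ be the value of $\chi$ on $\mathfrak g(s)|_U$. By i), $c(s)=k\,c(s/k)$ for all small $s$ and all $k\ge1$. An element of a free abelian group that is divisible by every $k$ is zero. Subdividing a compact piece of orbit gives the result for all $s$.

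A permutation does not change the vertices $v_W(x)$.

Let $y$ be Jonquières of order $N$, and put $\nu_i=-Ni$. The $\tau^{\nu_i}dy_i$ are obtained from the $\tau^{\nu_i}dx_i$ by a triangular matrix over $\mathcal E_0$ with invertible diagonal. So $v_W(y,\nu)=v_W(x,\nu)$ for all $W$. By prop. 3.3 iii), applied to $x$ and to $y$, no wall separates $x$ from $y$.

iii) Here $x=(p,\zeta,w)$ and $y=(q,\xi,w)$ come from a presentation of type $(r,b)$, with submodule $W$. We work in a complete field.

*Step 1: every separating wall has submodule $W$ and first index $r$.* This is clear if $m=2$. Let $m\ge3$, and take a separating wall given by a presentation with data $w',r'$. Choose $w'_j$ of greatest order, and put
$$k=\operatorname{ord}w'_j+r'-1,\qquad \ell=w_j'^{(r')}.$$
The components of $y$ lie in $\mathbb R(\Upsilon)(s_1,\dots,s_n)$. By lem. 3.1, $1+\ell^2$ is a square in $G_k(s_1,\dots,s_n)$. It is not a square in $G_k$, so $k<r$.

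By Kummer theory, $1+\ell^2$ is equal, modulo squares of $G_k$, to a product of some of the polynomials $1+(w_i^{(r)})^2$. These are squarefree and pairwise coprime. Comparing degrees, the product has exactly one factor, and (3.1) gives $w_j'^{(r')}=\pm w_i^{(r)}$.

Hence $r'\le r$ and $dw'_j=\pm\tau^{r-r'}dw_i$. Since $dw'_j$ belongs to a basis of $\Omega$, it does not lie in $\tau\Omega$. So $r'=r$ and $w'_j$ has order zero. All the components of $w'$ then have order zero, and the same argument applies to each of them. They therefore generate $W$.

*Step 2: the path in $\mathcal T_W$.* Differentiating (2.2) modulo $W$ gives
$$\begin{aligned}
\tau\,d\zeta&=q\,(a-b\tau-\tau^2)\,dp+(ap-b\dot p-\ddot p)\,dq,\\
\tau\,d\xi&=p\,(a+b\tau-\tau^2)\,dq+(aq+b\dot q-\ddot q)\,dp .
\end{aligned}$$
So $L_{2,0}=(\tau^2dp,\tau\,d\zeta)_0$ and $L_{0,2}=(\tau^2dq,\tau\,d\xi)_0$. We obtain the path
$$v_W(x),\quad[L_{2,0}],\quad[L_{1,0}],\quad[L_{0,0}],\quad[L_{0,1}],\quad[L_{0,2}],\quad v_W(y).$$
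By lem. 2.3 ii) and iii), its only special vertex is $[L_{0,0}]$. By prop. 2.4 and step 1, the only possible separating wall is that of our presentation. The path crosses it once, in the positive direction. So $\chi(R_{r,b})=[r,b]$. Surjectivity follows from the last remark of subsec. 2.1, since constant translations are flows.

iv) This is prop. 3.3 ii).

v) There is a single tree. In a complete field, follow a path from $v_0(x)$ to $v_0(y)$. Each time a wall is crossed, write the letter $[1,b]^{\pm1}$, according to the direction, to the left of the previous letters. Two such paths differ by backtracking, so the reduced word is well defined. The proofs above apply, because only the identity of a free group has roots of all orders. ∎

**Corollary 4.2.** *Let $m\ge2$.*

*i) No germ of $R_{r,b}$ is a finite composition of flows, permutations and Jonquières germs.*

*ii) These germs do not generate $\mathfrak A_m$, even together with fewer than $2^{\aleph_0}$ further local automorphisms with connected domains.*

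*iii) If $m\ge3$, they do not generate $\mathfrak A_m$ together with all local automorphisms of order at most $N$, for any $N$.*

*Proof.* In each case, the images under $\chi$ of the proposed generators span a subgroup that misses some $[r,b]$. In case i), it misses all of them. ∎

The obstruction is not a matter of connected components. We use the classical rescaling argument, as in [Bl].

**Corollary 4.3.** *Let $m\ge2$. There is an analytic family $\Psi_\epsilon$, $-1\le\epsilon\le1$, of automorphisms of bounded order, defined on a fixed neighborhood of the origin, with the following properties: $\Psi_0$ is the identity, and for $\epsilon\ne0$ no germ of $\Psi_\epsilon$ is a composition of flows.*

*Proof.* Let $\Phi$ be $R_{r,b}$, translated so as to fix the origin, and restricted to a convex symmetric neighborhood. The family $\Phi_\epsilon(x)=\epsilon^{-1}\Phi(\epsilon x)$ extends analytically to $\epsilon=0$, with $\Phi_0\in\mathrm{GL}_m(\mathbb R[\tau])$.

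By Euclidean division, $\Phi_0$ is a product of permutations and Jonquières maps. Homotheties are also Jonquières. So $\Psi_\epsilon=\Phi_0^{-1}\circ\Phi_\epsilon$ has image $[r,b]$ for every $\epsilon\neq0$. ∎

**Remark 4.4.** For $m=1$, the answer is different. The units of $F[\tau]$ have degree zero, so an automorphism is a map $x\mapsto f(x)$. Assume $f'(x_0)>0$. After a translation, we may assume $f(x_0)>x_0$. Gluing the ends of $[x_0,f(x_0)]$ by $f$ gives an analytic circle, which is analytically isomorphic to $\mathbb R/\mathbb Z$ [Gr]. The unit field of this circle has time one map $f$ near $x_0$. So every orientation preserving germ is a composition of two flows.

## 5 The Lie algebra generated by integrable symmetries

Let $\mathfrak l_\eta$ be the real Lie algebra generated by the germs of integrable symmetries at a point $\eta\in\mathbb T^m$. We write $X_i(f)$ for the symmetry whose $i$-th component is $f$ and whose other components vanish.

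### 5.1 Polynomial symmetries

The following computation with shears is in the spirit of Andersén and Lempert [AL].

**Theorem 5.1.** *If $m\ge2$ and $\dot x(\eta)\ne0$, then $\mathfrak l_\eta$ contains every symmetry with polynomial components.*

*Proof.* After a linear change of coordinates, no $\dot x_j$ vanishes at $\eta$. Fix $i\neq j$, and write $v=x_i$ and $u=x_j$. Let $\mathcal O_i$ be the ring of germs that involve neither $v$ nor its derivatives. For $h\in\mathcal O_i$, the fields $X_i(h)$ and $X_i(hv)$ are integrable.

*a) Linear operators.* Let $\mathcal A$ be the space of $A\in\mathcal O_i[\tau]$ such that $X_i(Av)\in\mathfrak l_\eta$. It contains $\mathcal O_i$ and is closed under commutators. The field
$$Y_k=[X_j(v^{(k)}),X_i(u)]=X_i(v^{(k)})-X_j(u^{(k)})$$
belongs to $\mathfrak l_\eta$, and
$$[Y_k,X_i(hv)]=X_i\big((Y_kh-[\tau^k,h])\,v\big).$$
So $[\tau^k,h]\in\mathcal A$. For $h,g\in\mathcal O_i$, the space $\mathcal A$ thus contains
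$$[[\tau^{k+2},h],g]=(k+2)(k+1)\,\dot h\,\dot g\,\tau^k+\text{terms of lower degree}.$$
The products $\dot h\dot g$ span $\mathcal O_i$ over $\mathbb R$, because $\dot u$ is invertible and $\dot u^2\phi=\tau(u\phi)\,\dot u-\dot\phi\,\tau(u^2/2)$. By induction on the degree, $\mathcal A=\mathcal O_i[\tau]$.

*b) Monomials in one variable.* For $h\in\mathcal O_i$,
$$[X_i(h),X_j(v)]=X_j(h)-X_i\Big(\sum_k\frac{\partial h}{\partial u^{(k)}}\,v^{(k)}\Big).$$
By a), $X_j(h)\in\mathfrak l_\eta$. Exchanging $i$ and $j$, we get $X_i(M)\in\mathfrak l_\eta$ for every monomial $M$ in $v$ and its derivatives.

*c) Products.* If $M$ has degree $l$, then
$$[X_i(hv),X_i(M)]=X_i\big((l-1)\,hM+\cdots\big).$$
The omitted terms are monomials of degree $l$ with a smaller total number of derivatives, and with coefficients in $\mathcal O_i$. For $l\ne1$, induction on this number gives $X_i(hM)\in\mathfrak l_\eta$. The case $l=1$ is a). ∎

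### 5.2 Analytic symmetries

Call an analytic germ $f(x,\dot x)$ in $2m$ variables *hypertranscendental* if its partial derivatives of all orders, including $f$, are algebraically independent over $\mathbb R(x,\dot x)$.

Any convergent series whose coefficients are algebraically independent over $\mathbb Q$ has this property. Otherwise, by transitivity, it would be differentially algebraic over $\mathbb Q$, and evaluation at the center would give a relation between the coefficients. The use of such functions to exclude superpositions goes back to Hilbert and Ostrowski [Os].

**Theorem 5.2.** *Let $m\ge1$ and $\eta\in\mathbb T^m$. If $f$ is hypertranscendental, then $X_1(f)\notin\mathfrak l_\eta$.*

*Proof.* Suppose that $X_1(f)$ is a Lie polynomial in integrable symmetries $\delta_1,\dots,\delta_l$. Moving $\eta$ slightly, we may assume that all their flows are defined near $\eta$. Let $F$ be the field of meromorphic germs at $\eta$. Then $f$ lies in the function field generated by the $\delta_jx_i$.

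*a) A module of relations.* Let $\mathbf D:F\to\Omega_{F/\mathbb R}$ be the Kähler differential. Let $\mathcal N$ be the kernel of the map $\Omega_{F/\mathbb R}\to\Omega$ sending $\mathbf Dh$ to $dh$. Vector fields act on $\mathcal N$ by the Lie derivative. By Cartan's formula, this action is $F$-linear in the vector field, so $\mathcal N$ is a module over the ring of differential operators.

Each element of $\mathcal N$ involves finitely many functions. For $N$ large, finitely many elements therefore generate a finitely generated module over $F[\partial_\upsilon\mid\operatorname{ord}\upsilon\le N]$ that is stable under all vector fields. We fix one large $N$ for the whole proof.

Let $\mathrm{Ch}(\theta)$ be the characteristic variety of the module generated by $\theta\in\mathcal N$. It is a cone in the span of the $d\upsilon$ of order at most $N$. We use two standard facts [HTT, app. D].

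- If $\theta$ lies in the module generated by $\theta_1,\dots,\theta_k$, then $\mathrm{Ch}(\theta)\subset\bigcup_i\mathrm{Ch}(\theta_i)$.
- If $\theta$ is killed by all vector fields annihilating a subspace $\Lambda$ of this span, then $\mathrm{Ch}(\theta)\subset\Lambda$.

For a flat output $y$, put
$$\mathbf D_yh=\mathbf Dh-\sum_{i,k}\frac{\partial h}{\partial y_i^{(k)}}\,\mathbf Dy_i^{(k)}\in\mathcal N.$$
This derivation vanishes on the $y_i^{(k)}$. It commutes with the partial derivatives in these coordinates, and hence with $\tau$. Moreover,
$$\mathbf D_xh=\mathbf D_yh-\sum_{\upsilon\in\Upsilon}\partial_\upsilon h\;\mathbf D_y\upsilon. \tag{5.1}$$

*b) The function $f$.* Let $\Lambda_0$ be the span of the $dx_i$ and $d\dot x_i$. In characteristic zero, algebraically independent elements have linearly independent Kähler differentials. So the derivatives of $\mathbf D_xf$ with respect to $x,\dot x$ are linearly independent over $F$, while the other $\partial_\upsilon$ kill $\mathbf D_xf$. Thus $\mathrm{Ch}(\mathbf D_xf)=\Lambda_0$.

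*c) An integrable symmetry.* Let $\delta=\delta_j$ have iterated order $e$ and flow $\mathfrak g(s)$. The functions $\mathfrak g(s)^*x_i$ and $\mathfrak g(s)^*\delta x_i$ have order at most $e$. For a suitable small $s$, one of the former has order exactly $e$.

Put $y=\mathfrak g(-s)^*x$. In the coordinates $y$, all the $x_i$ and $\delta x_i$ have order at most $e$, and some $\dot x_i$ has order $e+1$. So the span $\Lambda_j$ of the $dy_i^{(k)}$, $k\le e$, does not contain $\Lambda_0$.

The characteristic varieties of the $\mathbf D_yx_i$ and of the $\mathbf D_y(\delta x_i)$ lie in $\Lambda_j$. By (5.1), so does that of each $\mathbf D_x(\delta x_i)$.

Finally, $\mathbf D_xf$ lies in the module generated by the $\mathbf D_x(\delta_jx_i)$. Hence $\Lambda_0\subset\Lambda_1\cup\dots\cup\Lambda_l$. This is impossible, since $\Lambda_0$ is irreducible and lies in no $\Lambda_j$. ∎

## Conclusion

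For a flat diffiety with at least two controls, integrable symmetries generate neither the Lie algebra of symmetries nor the automorphisms connected to the identity. Each automorphism carries an invariant that no flow, of any order, can change.

We have not identified the pseudogroup generated by the flows. In particular, the invariant $\chi$ does not decide whether Rouchon's involution is a composition of flows.

Our examples are rational for $m=2$, but only algebraic for $m\ge3$. In the latter case, the proof of lem. 3.2 shows that $\chi$ vanishes on every automorphism with rational components. It would be interesting to know whether such automorphisms are always compositions of flows and a reflection, and whether $R_{r,b}$ becomes a composition of flows after enough idle controls are added.
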